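\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dt}{\widetilde{D}}
\newcommand{\dstep}{\delta_{\mathrm{step}}}
\newcommand{\dang}{\delta_{\mathrm{ang}}}

\title{Intrinsic Differential Privacy of the Ball-Uniform Zeroth-Order
Estimator: A Short Proof via Radial Rescaling and Random Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

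\begin{abstract}
Zeroth-order methods query an objective along random directions, and this
randomness can conceal the objective from an observer of the iterates. Wang
and Tang recently proved an explicit $(\epsilon,\delta)$-differential
privacy guarantee of this kind for the ball-uniform directional-derivative
estimator. Their argument computes the density of the estimator, expresses
the likelihood ratio through a Cauchy variable, and estimates three
exceptional events separately. In this paper, we prove their theorem from a
one-dimensional rescaling and an estimate of a planar angle. The proof
covers the same parameter range and gives a slightly smaller $\delta$. We
then recover their guarantees for online and offline distributed
optimization.
\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize a sum of local objectives by
alternating descent steps with averaging over a network~\cite{nedic}. When
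only function values are available, each descent step can use a gradient
estimate formed along a random direction~\cite{nesterov}. The exchanged
states carry information about the local objectives. Differential
privacy~\cite{dworkroth} limits this leakage, usually by means of
additional noise.

Several works ask whether the randomness already present in an algorithm is
enough. Blocki et al.~\cite{blocki} obtained privacy from the
Johnson--Lindenstrauss transform. Hu et al.~\cite{hu} proved privacy for
Wishart projections of well-aligned unit vectors, the rank-one case being
the directional-derivative estimator with a Gaussian direction. Some
restriction on adjacent inputs is necessary, since Gupta et
al.~\cite{gupta} exhibited objectives for which the standard zeroth-order
estimators provide no privacy.

Wang and Tang~\cite{wt} considered directions that are uniform in the unit
ball. Their central result~\cite[Theorem~3]{wt} is an explicit privacy bound
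for one release of the directional-derivative estimator at two relatively
close gradients, and their trajectory-level guarantees are consequences of
it. Their proof, the only one we know of, has three stages. It first derives
the $d$-dimensional density and the support of the estimator. It then writes
the likelihood ratio in terms of a M\"obius image of a two-parameter Cauchy
variable. Finally, it bounds three events, using respectively a maximization
over the Cauchy parameters, a two-sided tail bound, and a truncated first
moment.

This paper gives a proof that needs none of these calculations. Our
contributions are the following.

\begin{itemize}
\item We prove \cite[Theorem~3]{wt} in full from two elementary lemmas. A
rescaling of the radius shows that $\delta$ can be taken to be the
probability that a random hyperplane separates two explicit vectors. A
single angle estimate, applied to each vector, bounds this probability. One
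of the three terms in the original bound turns out to be unnecessary.

\item We deduce the online and offline privacy guarantees
\cite[Theorems~4 and~5]{wt} with the smaller bound. The regret and
convergence theorems of~\cite{wt} are independent of its privacy analysis
and are not treated here.
\end{itemize}

The model, the ratio $X$ below, the exceptional event, and the use of the
midpoint of the two gradients all come from~\cite{wt}, although we invoke no
result of that paper. Proving privacy by transforming the internal
randomness so that two outputs coincide is familiar from coupling
proofs~\cite{barthe}. The separation probability of a random hyperplane is
classical, and is best known from Goemans and
Williamson~\cite[Lemma~3.2]{gw}; we include its proof.

\paragraph*{Notation}
Throughout, $d\ge2$, $\norm{\cdot}$ is the Euclidean norm, and $\Ball^d$ and
$\Sphere^{d-1}$ are the unit ball and unit sphere of $\R^d$. The indicator
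of a set $A$ is $\mathbf 1_A$, and $[N]=\{1,\ldots,N\}$.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

A problem instance $F$ assigns a continuously differentiable objective
$f_{i,t}:\R^d\to\R$ to each agent $i\in[N]$ and each round
$t\in\{0,\ldots,T-1\}$. The objectives may vary with $t$ in the
\emph{online} setting, whereas $f_{i,t}=f_i$ in the \emph{offline} setting.
The privacy results of~\cite{wt} concern the recursion
\begin{equation}\label{eq:update}
\begin{aligned}
Y_i(t)&=\bigl(u_i(t)^\top\nabla f_{i,t}(x_i(t))\bigr)\,u_i(t),\\
x_i(t+1)&=\sum\nolimits_{j=1}^N P_{ij}x_j(t)-(d+2)\eta_tY_i(t),
\end{aligned}
\end{equation}
which is the limit of a two-point zeroth-order method as the smoothing
radius tends to zero. The directions $u_i(t)\sim\Unif(\Ball^d)$ are
independent. The weights $P_{ij}$, the step sizes $\eta_t$, and the initial
states are deterministic and do not depend on $F$. An adversary sees
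$\Pi_T=(x_i(t))_{i\in[N],\,0\le t\le T}$.

\subsection{Preliminaries on the Ball-Uniform Estimator}

Let $u\sim\Unif(\Ball^d)$. For $g\in\R^d$, we write $\mathsf P_g$ for the
distribution of $(u^\top g)u$. We use the polar decomposition
$u=\sqrt R\,v$, in which $v\sim\Unif(\Sphere^{d-1})$ is independent of
$R=\norm u^2$. Since $\Prob(R\le r)=r^{d/2}$, the density of $R$ is
\begin{equation}\label{eq:radial}
\frac d2\,r^{d/2-1}\le\frac d2,\qquad 0<r<1.
\end{equation}
We say that $v$ \emph{separates} two vectors $a$ and $b$ if
$(a^\top v)(b^\top v)<0$. Multiplying $a$ or $b$ by a positive number does
not affect this relation.

\subsection{Preliminaries on Differential Privacy}

\begin{definition}[Adjacency]
Within a given family of admissible instances, two online instances are
adjacent if they differ in exactly one objective $f_{i_0,t_0}$. Two offline
instances are adjacent if they differ in exactly one objective $f_{i_0}$.
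\end{definition}

\begin{definition}[Differential privacy]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
\[
\Prob(\mathcal M(F)\in S)\le e^\epsilon\,\Prob(\mathcal M(F')\in S)+\delta
\]
whenever $F,F'$ are adjacent and $S$ is measurable. A value $\delta>1$ may
always be replaced by $1$.
\end{definition}

As in~\cite{wt}, two distinct gradients are compared through their relative
discrepancy
\[
\Dt(g,g')=\frac{2\norm{g-g'}}{\norm{g+g'}}\in(0,+\infty],
\]
and $\Dt(g,g)=0$. Note that $\Dt(g,g')=2$ if exactly one of $g,g'$ is zero.

\section{Differential Privacy Guarantees}
\label{sec:privacy}

\subsection{Single-Round Privacy}

We treat the radius in Lemma~\ref{lem:radius} and the direction in
Lemma~\ref{lem:angle}, and combine them in Theorem~\ref{thm:single}. All
three proofs appear in the Appendix.

Once $v$ is fixed, the estimators at $g$ and $g'$ differ by a scalar factor.
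The first lemma absorbs this factor into the radius.

\begin{lemma}\label{lem:radius}
Let $g,g'\in\R^d$ with $g\ne0$, and let $\epsilon>0$. Put
$\lambda=e^{2\epsilon/d}$ and $X=g'^\top v/g^\top v$, which is defined
almost surely. Every measurable $A\subseteq\R^d$ satisfies
\[
\mathsf P_g(A)\le e^\epsilon\mathsf P_{g'}(A)
+\Prob\bigl(X\notin[R,\lambda]\bigr).
\]
\end{lemma}

The second lemma says that nearby vectors are rarely separated.

\begin{lemma}\label{lem:angle}
If $m,z\in\R^d$ and $\norm z<\norm m$, then
\[
\Prob(v\text{ separates }m\text{ and }m+z)
\le\frac1\pi\arcsin\frac{\norm z}{\norm m}.
\]
\end{lemma}

For $\epsilon>0$, put $\tau=2\tanh(\epsilon/d)<2$. For $0<\chi<\tau$, the
bound of Wang and Tang is
\begin{align*}
\dstep(\epsilon;\chi)={}&\frac1\pi\arcsin\frac\chi\tau
+\frac{4\chi/\pi}{4-\chi^2}\\
&+\frac{d\chi}2\Bigl[1+\frac1\pi\ln\frac{2+\chi}\chi\Bigr],
\end{align*}
while the two lemmas lead to the smaller quantity
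\begin{equation}\label{eq:dang}
\dang(\epsilon;\chi)=\frac1\pi\arcsin\frac\chi\tau
+\frac{d\chi}2\Bigl[1+\frac1\pi\ln\frac2\chi\Bigr].
\end{equation}
Both are defined to be zero at $\chi=0$.

\begin{theorem}\label{thm:single}
Let $d\ge2$ and $\epsilon>0$, and let $g,g'\in\R^d$ have discrepancy
$\chi=\Dt(g,g')<2\tanh(\epsilon/d)$. Every measurable $A\subseteq\R^d$
satisfies
\begin{equation}\label{eq:single}
\mathsf P_g(A)\le e^\epsilon\mathsf P_{g'}(A)+\dang(\epsilon;\chi),
\end{equation}
and likewise with $g$ and $g'$ exchanged. In addition, $\dang\le\dstep$, and
both functions increase in $\chi\in[0,\tau)$ and vanish as
$\chi\downarrow0$.
\end{theorem}

Theorem~\ref{thm:single} contains every assertion
of~\cite[Theorem~3]{wt}.

\begin{remark}
Up to a null set, $\{X\notin[R,\lambda]\}$ is the union of the three events
estimated in~\cite[Appendix~D]{wt}. There the radius is integrated out
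first, which leaves a truncated moment and so calls for the distribution of
the ratio. We fix the radius instead. What remains is a question about the
signs of two linear forms in $v$, and Lemma~\ref{lem:angle} handles both
endpoints of $[R,\lambda]$. In particular, the event $\{X\le0\}$, which
produces the middle term of $\dstep$, needs no estimate of its own, and
collinear gradients are not a special case. The numerical gain is modest:
Both bounds are asymptotic to $\frac{d}{2\pi}\chi\ln(1/\chi)$ as
$\chi\downarrow0$.
\end{remark}

To pass to trajectories, we adopt \cite[Assumption~4]{wt}.

\begin{assumption}\label{as:rel}
There is a constant $\Dt_{\max}\in[0,2)$ with the following property. If $f$
and $f'$ are the objectives in which two adjacent instances differ, then
$\Dt(\nabla f(x),\nabla f'(x))\le\Dt_{\max}$ at every $x\in\R^d$.
\end{assumption}

\subsection{Privacy for the Online Setting}

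\begin{theorem}\label{thm:online}
Let $\epsilon>0$, and let Assumption~\ref{as:rel} hold in the online setting
with $\Dt_{\max}<2\tanh(\epsilon/d)$. For all $N$ and $T$, the trajectory
$\Pi_T$ is $(\epsilon,\delta)$-differentially private with
$\delta=\min\{1,\dang(\epsilon;\Dt_{\max})\}$.
\end{theorem}

\begin{proof}
Let the instances differ at $(i_0,t_0)$, and condition on all directions
except $u_{i_0}(t_0)$. By~\eqref{eq:update}, the state $x_{i_0}(t_0)$ is then
the same deterministic point in both instances, and $\Pi_T$ is the same
measurable function of $Y_{i_0}(t_0)$. Apply Theorem~\ref{thm:single} to the
two gradients at this point, with $A$ the preimage of the given event under
this function. By monotonicity, the additive term is at most
$\dang(\epsilon;\Dt_{\max})$. Averaging over the conditioned directions
finishes the proof.
\end{proof}

\subsection{Privacy for the Offline Setting via Advanced Composition}

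Offline, the changed objective is used in all $T$ rounds. As in~\cite{wt},
we rely on the basic and advanced composition theorems, in the following
form.

\begin{lemma}[{\cite[Theorems~3.16 and~3.20, Appendix~B]{dworkroth}}]
\label{lem:composition}
Suppose that $T$ outputs are generated in order, and that the mechanism
producing each one is $(\epsilon_0,\delta_0)$-differentially private for
every fixed value of the earlier outputs. Then their joint release is
$(T\epsilon_0,T\delta_0)$-differentially private. For each
$\widehat\delta\in(0,1)$, it is also
$(\widehat\epsilon,T\delta_0+\widehat\delta)$-differentially private, where
\begin{equation}\label{eq:advanced}
\widehat\epsilon=\epsilon_0\sqrt{2T\ln(1/\widehat\delta)}
+T\epsilon_0(e^{\epsilon_0}-1).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:offline}
Let $\epsilon_0>0$, and let Assumption~\ref{as:rel} hold in the offline
setting with $\Dt_{\max}<2\tanh(\epsilon_0/d)$. Put
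$\delta_0=\min\{1,\dang(\epsilon_0;\Dt_{\max})\}$. For each
$\widehat\delta\in(0,1)$, with $\widehat\epsilon$ as
in~\eqref{eq:advanced}, the trajectory $\Pi_T$ is differentially private
with parameters
\[
\bigl(\min\{T\epsilon_0,\widehat\epsilon\},\
\min\{1,T\delta_0+\widehat\delta\}\bigr).
\]
\end{theorem}

\begin{proof}
Let the instances differ at agent $i_0$. Fix the states up to time $t$, and
condition on $u_i(t)$ for all $i\ne i_0$. The states at time $t+1$ are then
the same affine function of $Y_{i_0}(t)$ in both instances.
Theorem~\ref{thm:single}, followed by averaging over the conditioned
directions, shows that this round is $(\epsilon_0,\delta_0)$-differentially
private. Now apply both parts of Lemma~\ref{lem:composition}.
\end{proof}

Since $\dang\le\dstep$, Theorems~\ref{thm:online} and~\ref{thm:offline} imply
\cite[Theorems~4 and~5]{wt}.

\section{Conclusion}

We gave a short proof of the Wang--Tang privacy theorem for the ball-uniform
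directional-derivative estimator. The factor $e^\epsilon$ is the cost of
rescaling the radius, and $\delta$ bounds the probability that a random
hyperplane separates two vectors. Like the original proof, ours uses the
fact that the estimator is proportional to $\norm u^2$ along each ray.
Finite-difference estimators lack this property in general, so the question
about their privacy raised in~\cite{wt} is not settled here.

\appendix[Proofs for Results in Section~\ref{sec:privacy}]

\subsection*{Proof of Lemma~\ref{lem:radius}}

Let $E=\{R\le X\le\lambda\}$. Condition on $v$ with $g^\top v\ne0$, and put
$y=(g^\top v)v$. The estimators at $g$ and $g'$ are $Ry$ and $RXy$. If
$0<X\le\lambda$, then \eqref{eq:radial} and the substitution $r=Xs$ give
\begin{align*}
\Prob(Ry\in A,\,E\mid v)
&\le\frac d2\int_0^X\mathbf 1_A(ry)\,r^{d/2-1}\,\ud r\\
&=X^{d/2}\,\frac d2\int_0^1\mathbf 1_A(sXy)\,s^{d/2-1}\,\ud s\\
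&\le e^\epsilon\,\Prob(RXy\in A\mid v).
\end{align*}
For other values of $X$, the left-hand side is zero. Averaging over $v$ and
adding $\Prob(E^c)$ proves the lemma.\hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:angle}}

The angle $\theta$ between $m$ and $m+z$ is less than $\pi/2$, because
$m^\top(m+z)>0$. The distance from $m$ to the line spanned by $m+z$ equals
$\norm m\sin\theta$ and is at most $\norm z$. Hence
$\theta\le\arcsin(\norm z/\norm m)$. The projection of $v$ onto a
two-dimensional subspace containing both vectors has a uniformly distributed
direction, and the separating directions form two arcs of length $\theta$.
The separation probability is therefore $\theta/\pi$.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:single}}

Inequality~\eqref{eq:single} is trivial if $\chi=0$, since then $g=g'$. It is
also trivial if $1\le\chi<\tau$, since then $\dang\ge d\chi/2\ge1$. Assume
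$0<\chi<1$, so that $g\ne0$ and $m=(g+g')/2\ne0$. Put $\Delta=g'-g$, so that
$\norm\Delta=\chi\norm m$.

\smallskip\noindent
\textbf{Step I: Reduction to separation.}
Using $\tau=2(\lambda-1)/(\lambda+1)$, write
\begin{align*}
a&:=\lambda g-g'=(\lambda-1)\Bigl(m-\frac\Delta\tau\Bigr),\\
b&:=g'-Rg=(1-R)\Bigl(m+\frac{1+R}2\cdot\frac\Delta{1-R}\Bigr).
\end{align*}
We have $(a^\top v)(b^\top v)=(g^\top v)^2(\lambda-X)(X-R)$. Thus, if
$X\notin[R,\lambda]$, then $v$ separates $a$ and $b$. Since $m^\top v\ne0$
almost surely, $v$ then separates one of them from $m$. By
Lemma~\ref{lem:radius}, it suffices to bound these two probabilities by the
two terms of~\eqref{eq:dang}.

\smallskip\noindent
\textbf{Step II: The two angles.}
By Lemma~\ref{lem:angle}, $v$ separates $m$ and $a$ with probability at most
$\frac1\pi\arcsin(\chi/\tau)$, which is the first term.

Given $1-R=t>\chi$, the same lemma and $(1+R)/2\le1$ show that $v$ separates
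$m$ and $b$ with probability at most
\[
\frac1\pi\arcsin\frac\chi t\le\frac{\chi}{\pi\sqrt{t^2-\chi^2}},
\]
where we used $\theta\le\tan\theta$. For $t\le\chi$ we bound this probability
by $1$. By~\eqref{eq:radial}, the density of $1-R$ is at most $d/2$, so the
unconditional probability is at most
\[
\frac d2\biggl[\chi+\frac\chi\pi\int_\chi^1\!
\frac{\ud t}{\sqrt{t^2-\chi^2}}\biggr].
\]
The integral equals $\ln\bigl((1+\sqrt{1-\chi^2})/\chi\bigr)\le\ln(2/\chi)$,
which gives the second term. This proves~\eqref{eq:single}, and the
exchanged inequality follows because $\Dt$ is symmetric.

\smallskip
Finally, $\dang$ is increasing on $(0,\tau)$, because $\arcsin$ is increasing
and the second term of~\eqref{eq:dang} has derivative
$\frac d{2\pi}[\pi-1+\ln(2/\chi)]>0$. The difference
\[
\dstep-\dang=\frac{4\chi/\pi}{4-\chi^2}
+\frac{d\chi}{2\pi}\ln\Bigl(1+\frac\chi2\Bigr)
\]
is nonnegative and increasing. Both $\dang$ and this difference tend to zero
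as $\chi\downarrow0$.\hfill$\square$

\end{document}
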